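# Exact asymptotic comparison of Cross Validation and Maximum Likelihood for the variance of a misspecified Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Likelihood (ML) and Cross Validation (CV) estimators of the variance of a Kriging model are compared, for a misspecified correlation function and $n$ random points in $[0,1]^d$. Let $\nu_1$ and $\nu_2$ be the true and assumed regularities, and let $\alpha=2(\nu_2-\nu_1)/d$. First, for all $d\ge2$ and all $\nu_1,\nu_2>0$, the ratio of the CV estimator to the ML estimator is shown to converge to $\max(1+\alpha,0)$. When $\alpha>-1$, the CV predictive variances are asymptotically calibrated on average, while the ML ones are wrong by the factor $1+\alpha$. Second, the limit of the integrated Risk of Bachoc (2013) is obtained, under a condition that always holds for $d\geq 5$. CV is strictly better when the model is too rough, or when a Matérn model is slightly too smooth. An example shows that ML can be better when the model is much too smooth. Finally, when only an isotropic Matérn correlation length is wrong, ML is strictly better for $d\le3$ and CV is strictly better for $d\ge5$.

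## 1. Introduction

A Kriging model supplies a predictive variance along with each prediction. This variance is proportional to a hyper-parameter $\sigma^2$, usually estimated by ML or by CV. Since the correlation function is rarely the correct one, it matters which estimator better compensates for the error.

Bachoc (2013) measured this by a Risk, gave its closed form for a fixed design, and evaluated the formula numerically. For random designs in dimension five, he found that CV outperforms ML under misspecification. He also observed that the relative biases seem to stabilize as $n$ grows, at a lower level for CV. Neither observation was proved there.

Several theoretical results have followed. In increasing-domain asymptotics with noise, Bachoc (2018) showed that ML asymptotically minimizes a Kullback–Leibler divergence and CV an integrated square prediction error. The latter does not involve the predictive variances. In fixed-domain asymptotics, Karvonen (2021) showed that the mean of the ML estimator has order $n^{2(\nu_2-\nu_1)/d}$ for quasi-uniform designs and $\nu_2\ge\nu_1$, and raised the question of the constants. Karvonen and Bachoc (2025) developed this for ML and CV through rate-unbiasedness, which requires the predictive variances to have the correct order of magnitude. For the Brownian motion model, Naslidnyk et al. (2023) proved that CV attains the correct order over a wider range of true regularities than ML.

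Orders of magnitude cannot rank two estimators that both have the correct order. To our knowledge, exact constants under a wrong regularity are available only in special cases, such as Markov or periodic models on regular grids (see e.g. Stein, 1999; Petit, 2022).

More is known when the regularity is correct. For $d\le3$, ML with a wrong correlation length estimates the microergodic parameter with asymptotic relative variance $2/n$ (Wang and Loh, 2011; see Castruccio, 2026, for a general efficiency theory). For the exponential model with $d=1$, the corresponding variance for CV lies between $2/n$ and $4/n$ (Bachoc et al., 2017). For $d\ge5$, the correlation length is itself consistently estimable (Anderes, 2010).

We compute the limits of the criteria of Bachoc (2013) for random designs, in every dimension and for real regularities. This proves the superiority of CV in a wide range of cases and shows that it fails in others.

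Section 2 sets out the framework. Section 3 gives the limits of the two estimators, and Section 4 compares their Risks. The proofs are in the appendices.

## 2. Framework for the variance estimation

### 2.1. Designs and correlation functions studied

Let $\mu$ be a probability measure on $\mathcal X=[0,1]^d$ with a continuous positive density $q$. The design $D_n=\{x_1,\dots,x_n\}$ consists of independent points with law $\mu$. We observe $y=(Y(x_1),\dots,Y(x_n))^t$, where $Y$ is a continuous centered stationary Gaussian process, independent of the design, with unit variance and correlation function $R_1$. The model covariance is $\sigma^2R_2$. The symbols $\mathbb E_j$, $\mathrm{var}_j$, $\mathrm{cov}_j$ refer to the covariance $R_j$, conditionally on the design. The symbol $\mathbb E$ is the true unconditional mean.

Write $R_j(z)=\int e^{i\omega\cdot z}f_j(\omega)\,d\omega$. We always assume the following, where $\asymp$ means that the ratio lies between two positive constants.

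**(H1)** For $j=1,2$ there is $\nu_j>0$ such that, with $s_j=\nu_j+d/2$, we have $f_j(\omega)\asymp(1+|\omega|)^{-2s_j}$. Moreover $g_j(\omega)=\lim_{t\to\infty}t^{2s_j}f_j(t\omega)$ exists for every $\omega\neq0$.

This covers all Matérn functions
$$R(z)=\frac{(2\sqrt\nu|z|_\ell)^\nu K_\nu(2\sqrt\nu|z|_\ell)}{\Gamma(\nu)2^{\nu-1}},\qquad |z|_\ell^2=\sum_{i=1}^d z_i^2/\ell_i^2 .$$
Set
$$\gamma=2(\nu_2-\nu_1),\qquad \alpha=\frac\gamma d,\qquad \beta=\begin{cases}2\nu_2&\text{if }d\ge2,\\ \min\{2\nu_2,\max(\nu_2,1)\}&\text{if }d=1.\end{cases}$$
Two further conditions will be used.

**(H2)** $\gamma<\beta$.

**(H3)** $d\ge5$ or $4(\nu_1-\nu_2)<\beta$.

Condition (H2) always holds when $d\ge2$. In particular, both conditions hold for every pair of Matérn functions in the dimension $d=5$ of Bachoc's experiments.

### 2.2. Estimators and criteria for comparison

Let $\hat y_x=\mathbb E_2(Y(x)|y)$ and $c_x^2=\mathrm{var}_2(Y(x)|y)$. Let $\hat y_{i,-i}$ and $c_i^2$ be their Leave-One-Out (LOO) versions at $x_i$. With $\mathbf\Gamma_2=(R_2(x_i-x_j))_{i,j}$, define
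$$\hat\sigma^2_{ML}=\frac1ny^t\mathbf\Gamma_2^{-1}y,\qquad \hat\sigma^2_{CV}=\frac1n\sum_{i=1}^n\frac{(y_i-\hat y_{i,-i})^2}{c_i^2},\qquad \sigma_*^2=\int\frac{(Y(x)-\hat y_x)^2}{c_x^2}\,d\mu(x).$$

The criteria are those of Bachoc (2013). The Predictive Variance Adequation of $\hat\sigma^2$, for an infinite test sample, is $PVA=|\log(\sigma_*^2/\hat\sigma^2)|$. The Risk at $x$ is
$$\mathcal R_{\hat\sigma^2,x}=\mathbb E_1\Big[\big(\mathbb E_1[(\hat y_x-Y(x))^2|y]-\hat\sigma^2c_x^2\big)^2\Big].$$
With $m_x=\mathbb E_1(\hat y_x-Y(x))^2$, the integrated Risk and Bias on Target Ratios are given by
$$IRTR^2=\int\frac{\mathcal R_{\hat\sigma^2,x}}{m_x^2}\,d\mu(x),\qquad IBTR^2=\int\frac{(m_x-c_x^2\,\mathbb E_1\hat\sigma^2)^2}{m_x^2}\,d\mu(x).$$
They are random through the design. We also write $T_x=m_x/c_x^2$ and $V_x=\mathrm{var}_1(Y(x)|y)/m_x\in(0,1]$.

### 2.3. The limiting Kriging problem

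We use the convention $u(z)=\int\hat u(\omega)e^{i\omega\cdot z}d\omega$, and $H^s$ is the Sobolev space on $\mathbb R^d$.

**Definition 2.1.** Draw $x$ from $\mu$, then a Poisson process $\Xi$ on $\mathbb R^d$ with constant intensity $q(x)$. Let $\psi_j$ be the element of least norm in the $L^2$ closure of
$$\mathcal A_j(\Xi)=\{\hat u/\sqrt{g_j}:\ u\in H^{s_j}\text{ real with compact support},\ u(0)=1,\ u|_\Xi=0\}.$$
We set
$$\pi_\infty(d\omega)=\frac{|\psi_2(\omega)|^2}{\|\psi_2\|_{L^2}^2}\,d\omega,\qquad T_\infty=\int\frac{g_1}{g_2}\,d\pi_\infty,\qquad V_\infty=\frac{\|\psi_2\|_{L^2}^2}{T_\infty\|\psi_1\|_{L^2}^2},\qquad\tau=\mathbb ET_\infty .$$

Lemma C.1 shows that $\psi_j\neq0$ almost surely.

## 3. Limits of the ML and CV estimators

**Proposition 3.1.** *Assume (H1) and (H2).*

*(i) If $\alpha>-1$, then $0<\tau<\infty$ and, in $L^1$,*
$$n^{-\alpha}\sigma_*^2\to\tau,\qquad n^{-\alpha}\hat\sigma_{CV}^2\to\tau,\qquad n^{-\alpha}\hat\sigma_{ML}^2\to\frac{\tau}{1+\alpha}.$$
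*Hence $PVA_{CV}\to0$ and $PVA_{ML}\to|\log(1+\alpha)|$ in probability.*

*(ii) If $\alpha\le-1$, then $\hat\sigma_{CV}^2/\hat\sigma_{ML}^2\to0$ and $\sigma_*^2/\hat\sigma_{ML}^2\to0$ in probability. Hence $PVA_{ML}\to\infty$ in probability.*

The factor $1+\alpha$ does not depend on the correlation lengths, on the anisotropy or on $q$. It arises because ML averages the CV estimators of subsamples of all sizes $k\le n$. This identity is due to Fong and Holmes (2020), and Naslidnyk et al. (2023) state it for the variance. The subsamples of size $k$ call for the variance $\tau k^\alpha$, and only $k\approx n$ is relevant for prediction.

When $\alpha>-1$, it follows that
$$\nu_2-\frac d2\Big(\frac{\hat\sigma^2_{CV}}{\hat\sigma^2_{ML}}-1\Big)\to\nu_1\quad\text{in probability.}$$
A single misspecified fit thus reveals the true regularity. Karvonen and Bachoc (2025) estimate it instead from the growth of the variance estimates with the sample size.

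Condition (H2) cannot be dropped for $d=1$. Indeed $n\hat\sigma^2_{ML}\ge(y_1-y_2)^2/(2-2R_2(x_1-x_2))$, and this has infinite mean for Matérn functions with $\nu_1+1/2\le\nu_2<1$.

## 4. Results for the Risk

### 4.1. Influence of an error on the regularity

For $\alpha>-1$, let $\kappa_{CV}=1$ and $\kappa_{ML}=1/(1+\alpha)$.

**Proposition 4.1.** *Assume (H1)–(H3). All limits are in probability.*

*(i) If $\alpha>-1$, then for each estimator, with its value of $\kappa$,*
$$IBTR^2\to\mathbb E\Big(1-\frac{\kappa\tau}{T_\infty}\Big)^2<\infty,\qquad IRTR^2\to\mathbb E\Big(1-\frac{\kappa\tau}{T_\infty}\Big)^2+2\,\mathbb E(1-V_\infty)^2 .$$
*Hence, with $a_p=\mathbb E(\tau/T_\infty)^p$, both $IRTR_{ML}^2-IRTR_{CV}^2$ and $IBTR_{ML}^2-IBTR_{CV}^2$ converge to*
$$\mathcal G=(\kappa_{ML}-1)\big((\kappa_{ML}+1)a_2-2a_1\big).$$

*(ii) CV is strictly better whenever $\nu_2<\nu_1$. If $-1<\alpha<0$, then $\mathcal G\ge\alpha^2/(1+\alpha)^2$. If $\alpha\le-1$, then $IRTR_{CV}/IRTR_{ML}\to0$.*

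*(iii) Let $R_1$ and $R_2$ be Matérn with the same correlation lengths, and fix $R_2$. Then $\mathcal G=\alpha^2+O(|\alpha|^3)$ as $\nu_1\to\nu_2$. Hence CV is also strictly better when $\nu_2-\nu_1$ is positive and small.*

*(iv) Let $d=1$, $q=1$, and let $R_1$ and $R_2$ be Matérn with $\nu_1=1/8$ and $\nu_2=1/2$. Then $\mathcal G<0$, so that ML is strictly better.*

Part (iv) is compatible with Proposition 3.1. The IRTR weights overestimation of $m_x$ more heavily than underestimation, and ML returns the smaller variance when $\alpha>0$.

### 4.2. Influence of an error on the correlation length

When $\nu_1=\nu_2$ we have $\mathcal G=0$, so the comparison is decided at the next order. Let $R_1$ and $R_2$ be isotropic Matérn, with the same regularity $\nu$ and with correlation lengths $\ell_1\ne\ell_2$. Put $\sigma_0^2=(\ell_2/\ell_1)^{2\nu}$ and
$$S_\infty=4\nu\Big(\nu+\frac d2\Big)(\ell_2^{-2}-\ell_1^{-2})\int|\omega|^{-2}\,d\pi_\infty .$$

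**Proposition 4.2.** *In this setting, the following limits hold in probability.*

*(i) If $d\le3$, then $n\,IRTR^2_{ML}\to2$. There is $c>0$ such that $\mathbb P(n\,IRTR^2_{CV}\ge2+c)\to1$.*

*(ii) If $d\ge5$, then $\mathbb ES_\infty^2<\infty$, $\mathbb ES_\infty\neq0$, and*
$$n^{4/d}IRTR_{CV}^2\to\mathrm{var}(S_\infty),\qquad n^{4/d}IRTR_{ML}^2\to\mathrm{var}(S_\infty)+\frac{4(\mathbb ES_\infty)^2}{(d-2)^2}.$$
*Moreover,*
$$\frac{\mathbb E_1(\hat\sigma_{ML}^2-\sigma_0^2)^2}{\mathbb E_1(\hat\sigma_{CV}^2-\sigma_0^2)^2}\to\Big(\frac d{d-2}\Big)^2.$$

The advantage of CV that Bachoc (2013) observed for a wrong correlation length is thus a property of dimensions $d\geq5$. Asymptotically, it is reversed in dimensions one to three.

## 5. Conclusion

For random designs, the comparison of ML and CV under misspecification can be made with exact constants. For $\alpha>-1$, CV is calibrated in the sense of the PVA, while ML is wrong by the factor $1+\alpha$. For the integrated Risk, the ranking depends on the sign and size of the regularity error. When only the correlation length is wrong, it depends on the dimension.

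Some cases remain open: $d=4$ in Proposition 4.2, the PVA of CV for $\alpha\le-1$, and the cases excluded by (H2) or (H3). Latin hypercube designs, tensor-product correlation functions and estimated correlation hyper-parameters are also outside our framework.

## Appendix A. Bounds for the LOO residuals

Throughout the appendices, $n\ge2$ and $h=n^{-1/d}$. The positive constants $c,C$ do not depend on $n$. We write $\nu=\nu_2$, $s=s_2$, and
$$\|u\|_t^2=\int(1+|\omega|^2)^t|\hat u|^2,\qquad|u|_t^2=\int|\omega|^{2t}|\hat u|^2,\qquad\|u\|_H^2=\int|\hat u|^2/f_2 .$$
The last is the reproducing kernel norm of $R_2$, and is equivalent to $\|\cdot\|_s$. For $r\le1$ and $t\geq0$, a change of variables gives
$$\|w\|_t\le r^{d/2-t}\|w(x+r\,\cdot)\|_t.\tag{1}$$

Let $u_i=c_i\sum_j(\mathbf\Gamma_2^{-1})_{ij}R_2(\cdot-x_j)$ and $e_i(w)=c_i\sum_j(\mathbf\Gamma_2^{-1})_{ij}w(x_j)$. The virtual LOO formulas (Bachoc, 2013, Proposition 3.1) give
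$$e_i(Y)=\frac{y_i-\hat y_{i,-i}}{c_i},\qquad u_i(x_j)=c_i\mathbf 1_{i=j},\qquad\|u_i\|_H=1,\qquad e_i(w)=\langle w,u_i\rangle_H\quad(w\in H^s).$$
A combination of the $R_2(\cdot-x_j)$ has least $H$ norm among the functions with the same values on $D_n$. In particular, $1/c_i$ is the least $H$ norm of a function equal to $1$ at $x_i$ and to $0$ on the rest of $D_n$.

Fix $\chi\in C_c^\infty$ equal to $1$ on $\mathcal X$, and let $\chi_\omega(z)=\chi(z)e^{i\omega\cdot z}$. Then $\|\chi_\omega\|_t\le C(1+|\omega|)^t$ for $t\ge0$. As in Stein (1999, ch. 3), we decompose the prediction error by frequency. The measure
$$\pi_i(d\omega)=|e_i(\chi_\omega)|^2f_2(\omega)\,d\omega=\frac{|\hat u_i(\omega)|^2}{f_2(\omega)}\,d\omega$$
is a probability measure, and
$$T_i:=\mathbb E_1e_i(Y)^2=\int\frac{f_1}{f_2}\,d\pi_i,\qquad n^{-\alpha}T_i\asymp\int(h+h|\omega|)^\gamma\,d\pi_i.\tag2$$
Prediction at an independent point $x\sim\mu$ is a LOO prediction in a design of size $n+1$. This defines $e_x$ and $\pi_x$, and the moment bounds below apply to them as well.

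Let $Q(x,r)=x+[-r,r]^d$. Fix $\varphi\in C_c^\infty$, supported in $Q(0,1)$ and equal to $1$ on $Q(0,1/2)$. We say that $D$ *fills a box $B$ at scale $r$* if every point of $B$ is within $\varepsilon_0r$ of $D\cap B$. The next lemma is a variant of the zeros lemma of Narcowich et al. (2005).

**Lemma A.1.** *Let $m=\lfloor\nu\rfloor+1$, and let $\varepsilon_0$ be small enough, depending on $d$ and $\nu$. Let $B\subset Q(x,r)$ be a box with sides at least $r$. If $u\in H^s$ vanishes on a set that fills $B$ at scale $r$, then*
$$|u(x+rz)|\le Cr^\nu(1+|z|)^m|u|_s\quad(z\in\mathbb R^d),\qquad\|\varphi\,u(x+r\,\cdot)\|_s\le Cr^\nu|u|_s .$$

*Proof.* By scaling, take $x=0$, $r=1$ and $|u|_s=1$. Split $u=u'+u''$ into the frequencies $|\omega|\le1$ and $|\omega|>1$. We have $\|u''\|_s+\|u''\|_\infty\le C$. Since $m>\nu$, the Cauchy–Schwarz inequality bounds all derivatives of $u'$ of order at least $m$ by $C$. So the Taylor polynomial $P$ of $u'$ at $0$, of degree $m-1$, satisfies $|u(z)-P(z)|\le C(1+|z|)^m$.

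Thus $|P|\le C$ at the zeros of $u$ in $B$. Markov's inequality for polynomials gives $\sup_B|P|\le C+C\varepsilon_0\sup_B|P|$. For small $\varepsilon_0$, the coefficients of $P$ are therefore bounded, which proves the first bound. All derivatives of $u'$ of order at most $\lceil s\rceil$ are then bounded on $Q(0,1)$, which proves the second. ∎

We fix $\varepsilon_0$ suitable for both $\nu_1$ and $\nu_2$. Let $r_i$ be the smallest $r=2^{-k}\in[h,1)$ such that $D_n\setminus\{x_i\}$ fills $Q(x_i,r)\cap\mathcal X$ at scale $r$. Put $r_i=1$ if there is none. The function $\tilde u_i=\varphi((\cdot-x_i)/r_i)u_i$ agrees with $u_i$ on $D_n$. By Lemma A.1, or trivially when $r_i=1$,
$$c_i\le Cr_i^\nu,\qquad\|\tilde u_i(x_i+r_i\,\cdot)\|_s\le Cr_i^\nu.\tag3$$

Let $\delta=\sup_{x\in\mathcal X}\mathrm{dist}(x,D_n)$, and set
$$\rho_i=r_i/h,\qquad N_i=\#\big(D_n\cap Q(x_i,r_i)\big),\qquad W_i=\rho_iN_i,\qquad\Lambda=\max(\delta/h,W_1,\dots,W_n).$$
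Failure to fill at scale $r$ forces one of $C$ boxes of measure at least $cr^d$ to be empty. Hence $\mathbb P(\rho_1>t)\le Ce^{-ct^d}$, and similarly $\mathbb P(\delta/h>t)\le Cne^{-ct^d}$. Given $x_1$, the number of other points in $Q(x_1,th)$ is binomial with mean at most $Ct^d$. Splitting on the event $\rho_1\le t^{1/(2d+2)}$ gives $\mathbb P(W_1>t)\le Ce^{-t^c}$. So, for every $p>0$,
$$\mathbb EW_1^p\le C_p,\qquad\mathbb E\Lambda^p\le C_p(\log n)^{C_p}.\tag4$$

**Lemma A.2.** *For all $b\in\mathbb C^n$ and $w\in H^s$,*
$$\Big\|\sum_ib_iu_i\Big\|_H^2\le C\sum_iW_i|b_i|^2,\qquad\sum_iW_i^{-1}|e_i(w)|^2\le C\|w\|_H^2 .$$

*Proof.* The second bound is the dual of the first. By the least norm property, it is enough to prove the first with $\tilde u_i$ in place of $u_i$.

The map $(w_k)_{k\in\mathbb Z^d}\mapsto\sum_k\varphi((\cdot-k)/4)w_k$ is bounded from $\ell^2(H^t)$ to $H^t$. For integer $t\ge0$ this follows from bounded overlap, and for $t=s$ by interpolation.

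Fix a dyadic $r$ and let $U_r=\sum_{r_i=r}b_i\tilde u_i$. Let $w_k$ be the sum of the $b_i\tilde u_i(r\,\cdot)$ with $r_i=r$ and $x_i/r\in k+[0,1)^d$. It is supported in $Q(k,2)$, and its number of terms is at most $N_i$ for each $i$ occurring in it. By (1), (3) and Cauchy–Schwarz,
$$\|U_r\|_s^2\le Cr^{-2\nu}\sum_k\|w_k\|_s^2\le C\sum_{r_i=r}N_i|b_i|^2 .$$
Finally, $\|\sum_rU_r\|_s^2\le(\sum_rh/r)\sum_r(r/h)\|U_r\|_s^2$, and $\sum_rh/r\le2$. ∎

**Lemma A.3.** *Let $Z_i=h^{2\nu}/c_i^2$. If $0<p<\max(d/2,d/(2\nu))$, then $\sup_n\mathbb EZ_1^p<\infty$.*

*Proof.* The function
$$z\mapsto\varphi\Big(\frac{z-x_1}h\Big)\prod_{j\neq1:\ x_j\in Q(x_1,h)}\frac{(z-x_j)\cdot(x_1-x_j)}{|x_1-x_j|^2}$$
equals $1$ at $x_1$ and $0$ on the rest of $D_n$. By (1) and the algebra property of $C^{\lceil s\rceil}(Q(0,1))$, we get $Z_1\le C\prod_j(Ch/|x_1-x_j|)^2$, over the same indices. For $2p<d$, independence given $x_1$ yields $\mathbb EZ_1^p\le C(1+Ch^d)^{n-1}\le C$.

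Next let $r$ be half the minimum of $h$ and $\min_{j\neq1}|x_j-x_1|_\infty$. Using $\varphi((\cdot-x_1)/r)$ instead gives $Z_1\le C(h/r)^{2\nu}$. Since $\mathbb P(r<th)\le Ct^d$, this covers the case $2\nu p<d$. ∎

## Appendix B. Frequency content of the LOO residuals

**Lemma B.1.** *There is $\eta>0$ such that, for every $\theta\in(0,1)$,*

*(a) $\mathbb E\pi_1(h|\omega|\le t)\le C_\theta t^{\theta d}$ for $t>0$;*

*(b) $\mathbb E\pi_1(h|\omega|>t)\le C_\theta t^{-\theta\beta}$ for $t>0$;*

*(c) $\mathbb E\pi_1(h|\omega|\le t)\le C(\log n)^Ct^{d+2\eta}$ for $t\ge h$.*

*Proof.* Since $\pi_1(A)\le\pi_1(A)^\theta$, Hölder's inequality and (4) give
$$\mathbb E\pi_1(A)\le C_\theta\big(\mathbb E[W_1^{-1}\pi_1(A)]\big)^\theta.\tag5$$

(a) By Lemma A.2, the density of $\sum_iW_i^{-1}\pi_i$ is at most $C\|\chi_\omega\|_s^2f_2(\omega)\le C$. By exchangeability, $\mathbb E[W_1^{-1}\pi_1(h|\omega|\le t)]\le Ct^d$, and (5) concludes.

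(b) Let $I_D$ be the $H$-orthogonal projection on the span of the $R_2(\cdot-x)$, $x\in D$. Put
$$F(D)=\int_{h|\omega|>t}\|I_D\chi_\omega\|_H^2f_2(\omega)\,d\omega .$$
Since $e_i(w)=e_i(I_{D_n}w)$, Lemma A.2 gives $\sum_iW_i^{-1}\pi_i(h|\omega|>t)\le CF(D_n)$.

Adding a point to $D$ increases $F(D)$ by $\pi(h|\omega|>t)\le1$, where $\pi$ is the LOO measure of that point in the enlarged set. Let $D'=\{x_j:Z_j\le t^{2\nu}\}$. The function $\sum_{x_j\in D'}\chi_\omega(x_j)u_j/c_j$ interpolates $\chi_\omega$ on $D'$. So $\|I_{D'}\chi_\omega\|_H^2\le C\sum_{x_j\in D'}W_j/c_j^2$ by Lemma A.2. Also $\int_{h|\omega|>t}f_2\le C(h/t)^{2\nu}$. Hence
$$F(D_n)\le\#(D_n\setminus D')+F(D')\le C\sum_jW_j\min(1,Z_jt^{-2\nu}).$$

Note that $\beta/(2\nu)=\min\{1,\max(d/2,d/(2\nu))\}$. For $0<p<\beta/(2\nu)$, each term of the sum has mean at most $t^{-2\nu p}\,\mathbb E[W_1Z_1^p]\le Ct^{-2\nu p}$, by Hölder's inequality, (4) and Lemma A.3. We conclude by exchangeability and (5), taking $p$ close to $\beta/(2\nu)$ and the exponent in (5) close to $1$.

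(c) Let $H^t(\mathcal X)$ be the space of restrictions of $H^t$ to the open cube. Let $H^t_{\mathcal X}$ be the space of elements of $H^t$ supported in $\mathcal X$. We use three known facts.

1. Both families, indexed by $t\in\mathbb R$, are complex interpolation scales, and $H^{-t}_{\mathcal X}$ is the dual of $H^t(\mathcal X)$ (McLean, 2000, ch. 3 and app. B; Chandler-Wilde et al., 2015).
2. For an operator bounded between two Banach couples, the set of interior parameters at which it is an isomorphism of the complex interpolation spaces is open (Šneĭberg, 1974).
3. For $u\in H^s$, we have $\|u\|_{L^2(\mathcal X)}\le C\delta^s\|u\|_s+C\delta^{d/2}(\sum_i|u(x_i)|^2)^{1/2}$. This is Theorem 4.1 of Arcangéli et al. (2007) when $\delta$ is below a fixed threshold, and is trivial otherwise.

The map $\xi\mapsto(R_2*\xi)|_{\mathcal X}$ is bounded from $H_{\mathcal X}^{t-2s}$ to $H^t(\mathcal X)$ for every $t$. For $t=s$ it is an isomorphism by the Lax–Milgram lemma, because $\langle R_2*\xi,\xi\rangle\asymp\|\xi\|_{-s}^2$. By Facts 1 and 2, it is an isomorphism for $t=s-\eta$, for some $\eta\in(0,s)$.

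The function $u=\sum_ib_iu_i$ has the form $R_2*\xi$ with $\xi\in H^{-s}_{\mathcal X}$. Therefore
$$\|u\|_{s-\eta}\le C\|\xi\|_{-s-\eta}\le C\|u\|_{H^{s-\eta}(\mathcal X)}\le C\|u\|_{L^2(\mathcal X)}^{\eta/s}\|u\|_s^{1-\eta/s}.$$
Lemma A.2 gives $\|u\|_s\le C\Lambda^{1/2}|b|$. Since $u(x_i)=b_ic_i$, Fact 3 and (3) give $\|u\|_{L^2(\mathcal X)}\le C\Lambda^{s+1/2}h^s|b|$. Thus $\|u\|_{s-\eta}\le C\Lambda^Ch^\eta|b|$.

Now $|\langle w,u\rangle_H|\le C\|w\|_{s+\eta}\|u\|_{s-\eta}$. Taking the supremum over $|b|=1$ yields
$$\sum_i|e_i(w)|^2\le C\Lambda^Ch^{2\eta}\|w\|_{s+\eta}^2 .$$
With $w=\chi_\omega$, the density of $\sum_i\pi_i$ is at most $C\Lambda^C(h+h|\omega|)^{2\eta}$. We integrate, and use (4) and exchangeability. ∎

**Lemma B.2.** *If $-d<p<\beta$, then $\sup_n\mathbb E\int(h+h|\omega|)^pd\pi_1<\infty$. Moreover,*
$$\mathbb E\int(1+|\omega|)^p\,d\pi_1=\begin{cases}o(n^{-1}\log n)&\text{if }p=-d,\\ o(n^{-1})&\text{if }p<-d.\end{cases}$$

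*Proof.* The case $0\le p<\beta$ follows from (b). For $p<0$,
$$\mathbb E\int(h+h|\omega|)^pd\pi_1\le C+C\sum_{t=2^{-k}\in[h,1]}t^p\,\mathbb E\pi_1(h|\omega|\le t).$$
For $p>-d$, the sum is bounded by (a).

For $-d-2\eta<p<-d$, the sum is at most $C(\log n)^C$ by (c). Multiplying by $h^{-p}$ gives $o(1/n)$. Smaller values of $p$ follow by monotonicity.

For $p=-d$, (c) shows that the terms with $t\le(\log n)^{-K}$ have a bounded sum, for some fixed $K$. By (a), the other terms sum to $O((\log n)^{Kd(1-\theta)})$. This is $o(\log n)$ for $\theta$ close to $1$. ∎

## Appendix C. Convergence to the limiting Kriging problem

Put $f_{j,n}(\omega)=h^{-2s_j}f_j(\omega/h)$. By (H1), $f_{j,n}\asymp(h+|\omega|)^{-2s_j}$ and $f_{j,n}\to g_j\asymp|\omega|^{-2s_j}$.

**Lemma C.1.** *Let $\Xi\subset\mathbb R^d\setminus\{0\}$ be locally finite and fill $Q(0,k)$ at scale $k$ for all large integers $k$. Let $\Xi_n$ be finite sets agreeing with $\Xi$ on $Q(0,k_n)$, for integers $k_n\to\infty$. Let $w_n$ minimize $\int|\hat w|^2/f_{j,n}$ subject to $w(0)=1$ and $w|_{\Xi_n}=0$. Then $\psi_{j,n}:=\hat w_n/\sqrt{f_{j,n}}\to\psi_j$ in $L^2$, and $\psi_j\ne0$.*

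*Proof.* Each function $u$ in the definition of $\mathcal A_j(\Xi)$ satisfies the constraints for large $n$. Dominated convergence then gives
$$\limsup_n\|\psi_{j,n}\|_{L^2}\le\|\psi_j\|_{L^2}.\tag6$$
In particular $|w_n|_{s_j}\le C\|\psi_{j,n}\|_{L^2}$ is bounded. Lemma A.1, at a fixed large scale, gives
$$|w_n(z)|\le C_\Xi(1+|z|)^{\lfloor\nu_j\rfloor+1}\|\psi_{j,n}\|_{L^2}.$$
Taking $z=0$ and using (6) shows that $\psi_j\neq0$.

Let $v_n=\varphi(\cdot/k_n)w_n$ and $\tilde\psi_n=\hat v_n/\sqrt{g_j}\in\mathcal A_j(\Xi)$. Lemma A.1 at scale $k_n$ gives $|v_n|_{s_j}\le C|w_n|_{s_j}$, so $\tilde\psi_n$ is bounded in $L^2$.

The difference $w_n-v_n$ vanishes on $Q(0,k_n/2)$ and has uniform polynomial growth. It therefore tends to $0$ as a tempered distribution. On each annulus $K^{-1}\le|\omega|\le K$, both $\hat w_n$ and $\hat v_n$ are bounded in $L^2$, so $\hat w_n-\hat v_n\to0$ weakly there. On the annulus we also have $f_{j,n}^{-1/2}\to g_j^{-1/2}$ boundedly. Hence $\psi_{j,n}-\tilde\psi_n\to0$ weakly on each annulus. Being bounded, it tends weakly to $0$ in $L^2(\mathbb R^d)$.

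Since $\mathcal A_j(\Xi)$ is affine, $\langle\tilde\psi_n,\psi_j\rangle=\|\psi_j\|_{L^2}^2$. So $\langle\psi_{j,n},\psi_j\rangle\to\|\psi_j\|_{L^2}^2$, and (6) gives strong convergence. ∎

We pass to averages by the two-point method of Penrose and Yukich (2003). Let $(x,x')$ be either $(x_1,x_2)$, each predicted by LOO, or two independent points of law $\mu$, each predicted from $D_n$.

Let $\Xi_n=(D_n\setminus\{x\}-x)/h$, and define $\Xi_n'$ likewise. Given $(x,x')$, the Poisson approximation of the binomial law shows that their restrictions to any fixed cube converge jointly in total variation. The limits are independent Poisson processes $\Xi,\Xi'$ with intensities $q(x),q(x')$. We can thus couple them so that they agree with $\Xi,\Xi'$ on $Q(0,k_n)$ with probability tending to $1$, for some $k_n\to\infty$.

By the Borel–Cantelli lemma, $\Xi$ and $\Xi'$ almost surely satisfy the hypothesis of Lemma C.1. Arguing along subsequences, $\psi_{j,n}\to\psi_j$ and $\psi'_{j,n}\to\psi'_j$ in $L^2$, in probability. By scaling:

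- the $R_j$ Kriging variance at $x$ is $h^{2\nu_j}/\|\psi_{j,n}\|_{L^2}^2$;
- the density of $h\omega$ under $\pi_x$ is $|\psi_{2,n}|^2/\|\psi_{2,n}\|_{L^2}^2$.

**Lemma C.2.** *Let $-d<p<\beta$. Let $\zeta_n\to\zeta_\infty$ pointwise on $\mathbb R^d\setminus\{0\}$, with $|\zeta_n(\omega)|\le C(h+|\omega|)^p$. Then $\mathbb E\int|\omega|^pd\pi_\infty<\infty$ and, in probability,*
$$\int\zeta_n(h\omega)\,d\pi_x\to\int\zeta_\infty\,d\pi_\infty,\qquad\int e^{i\omega\cdot(x'-x)/h}\frac{\psi_{2,n}\overline{\psi'_{2,n}}}{\|\psi_{2,n}\|_{L^2}\|\psi'_{2,n}\|_{L^2}}\,\zeta_n\,d\omega\to0 .$$

*Proof.* Finiteness follows from Lemma B.2 and Fatou's lemma. Write both integrals in the rescaled frequency. On $K^{-1}\le|\omega|\le K$, the integrands without the exponential factor converge in $L^1$. This gives both limits on the annulus, the second by the Riemann–Lebesgue lemma.

Outside the annulus, apply Lemma B.2 with exponents $p\pm\varepsilon$, together with Cauchy–Schwarz for the second integral. The mean absolute contribution is at most $C(h+1/K)^\varepsilon$. Let $n\to\infty$ and then $K\to\infty$. ∎

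For $-d<\gamma<\beta$, take $\zeta_n=f_{1,n}/f_{2,n}$. The two integrals are then $n^{-\alpha}T_x$ and $n^{-\alpha}\mathrm{cov}_1(e_x(Y),e_{x'}(Y))$. Hence, in probability,
$$n^{-\alpha}T_x\to T_\infty,\qquad V_x\to V_\infty,\qquad n^{-\alpha}\mathrm{cov}_1(e_x(Y),e_{x'}(Y))\to0.\tag7$$
The limits at $x'$ are an independent copy of those at $x$.

**Lemma C.3.** *Let $\xi_n(x)$ be a function of $x$, of the unordered design and of $Y$. Suppose that $\xi_n(x)$ is uniformly integrable, and that $(\xi_n(x),\xi_n(x'))$ converges in law to two independent copies of $\xi$. Then the corresponding average, $n^{-1}\sum_i\xi_n(x_i)$ or $\int\xi_n\,d\mu$, converges to $\mathbb E\xi$ in $L^1$.*

*Proof.* By truncation and uniform integrability, we may assume that $\xi_n$ is uniformly bounded. The mean of the average tends to $\mathbb E\xi$. Its variance is $\mathrm{cov}(\xi_n(x),\xi_n(x'))+O(1/n)$, which tends to $0$. ∎

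## Appendix D. Proof of Proposition 3.1

Let $\epsilon_k$ be the standardized residual, under $R_2$, of $y_k$ given $y_1,\dots,y_{k-1}$. The Cholesky factorization gives $n\hat\sigma^2_{ML}=\sum_{k\le n}\epsilon_k^2$.

(i) Choose $p>1$ with $p\gamma\in(-d,\beta)$. By (2), Jensen's inequality and Lemma B.2, $n^{-\alpha}T_x$ is bounded in $L^p$. Since $e_x(Y)$ is conditionally Gaussian, so is $\xi_n(x)=n^{-\alpha}e_x(Y)^2$.

By (7), $(\xi_n(x),\xi_n(x'))$ converges in law to two independent copies of $T_\infty N^2$, where $N$ is standard Gaussian and independent of $T_\infty$. Lemma C.3 gives the limits of $\sigma_*^2$ and $\hat\sigma_{CV}^2$. We have $\tau<\infty$ by Lemma C.2, and $\tau>0$ because $T_\infty>0$.

Let $\hat\sigma^2_{CV,k}$ be the CV estimator based on $D_k$. Let $\mathcal F$ be generated by $Y$ and the unordered set $D_n$. The estimator $\hat\sigma^2_{ML}$ is $\mathcal F$-measurable, so exchangeability gives
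$$n\hat\sigma_{ML}^2=\sum_{k\le n}\mathbb E(\epsilon_k^2|\mathcal F)=\sum_{k\le n}\mathbb E(\hat\sigma^2_{CV,k}|\mathcal F).\tag8$$
Therefore
$$\mathbb E\Big|n\hat\sigma^2_{ML}-\tau\sum_{k\le n}k^\alpha\Big|\le\sum_{k\le n}\mathbb E|\hat\sigma^2_{CV,k}-\tau k^\alpha|=o(n^{1+\alpha}).$$
We conclude with $\sum_{k\le n}k^\alpha\sim n^{1+\alpha}/(1+\alpha)$.

(ii) Let $L_n=1$ if $\alpha<-1$, and $L_n=\sum_{k\le n}1/k$ if $\alpha=-1$. By (2) and Lemma B.2, both $\mathbb E\hat\sigma^2_{CV}$ and $\mathbb E\sigma_*^2$ are $o(L_n/n)$. It remains to show that $n\hat\sigma^2_{ML}/L_n$ is bounded away from $0$ in probability. For $\alpha<-1$, this follows from $n\hat\sigma^2_{ML}\ge y_1^2$.

For $\alpha=-1$, (2) gives $nT_1\ge c(1+K)^{-d}\pi_1(h|\omega|\le K)$ for every $K$ and every sample size. By Lemma B.1(b) and conditional Gaussianity, $b(t)=\sup_k\mathbb P(k\epsilon_k^2<t)$ tends to $0$ as $t\to0$. By Markov's inequality,
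$$\sum_{k\le n}k^{-1}\mathbf 1_{k\epsilon_k^2<t}\le L_n/2$$
with probability at least $1-2b(t)$. On this event $n\hat\sigma^2_{ML}\ge tL_n/2$. ∎

The same argument, with $\mathbb E_1\epsilon_k^2$ in place of $\epsilon_k^2$, gives for $\alpha\le-1$
$$\frac{\mathbb E_1\hat\sigma^2_{CV}+\mathbb E_1\sigma_*^2}{\mathbb E_1\hat\sigma^2_{ML}}\to0\quad\text{in probability.}\tag9$$

## Appendix E. Proof of Proposition 4.1

Let $\|\cdot\|$ be the norm of $L^2(\mathbb P_1\otimes\mu)$, the design being fixed. Put $G_x=\mathbb E_1[(\hat y_x-Y(x))^2|y]/m_x$. Its numerator is $\mathrm{var}_1(Y(x)|y)$ plus the square of a centered Gaussian variable. So $G_x$ has the law of $V_x+(1-V_x)N^2$, with mean $1$ and variance $2(1-V_x)^2$. By definition,
$$IRTR=\|G-\hat\sigma^2/T\|,\qquad IBTR=\|1-\mathbb E_1\hat\sigma^2/T\|.\tag{10}$$

We first show that, under (H3), $n^\alpha/T_1$ is bounded in $L^p$ for some $p>2$. Let $v_1$ be the LOO Kriging variance at $x_1$ under $R_1$, so that $T_1\ge v_1/c_1^2$.

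- If $\gamma\ge0$, then (1) and (3) give $\|\tilde u_1\|_{s_1}^2\le Cr_1^\gamma$. The least norm property for $R_1$ gives $v_1\ge c\,c_1^2r_1^{-\gamma}$. So $n^\alpha/T_1\le C\rho_1^\gamma$, and (4) applies.
- If $0<-2\gamma<\beta$, then (2) and Jensen's inequality give $(n^\alpha/T_1)^p\le C\int(h+h|\omega|)^{-p\gamma}d\pi_1$. Lemma B.2 applies for $p$ close to $2$.
- If $d\ge5$, then (3) gives $n^\alpha/T_1\le C\rho_1^{2\nu_2}h^{2\nu_1}/v_1$. Lemma A.3 for $R_1$, with (4) and Hölder's inequality, applies for $2<p<d/2$.

(i) On polynomials of degree at most two in a Gaussian vector, the $L^1$ and $L^2$ norms are equivalent, with a universal constant (Janson, 1997, ch. 5). Proposition 3.1 therefore gives $\mathbb E_1(n^{-\alpha}\hat\sigma^2-\kappa\tau)^2\to0$ in probability.

Since $\|n^\alpha/T\|=O_{\mathbb P}(1)$, replacing $\hat\sigma^2$ by $\kappa\tau n^\alpha$ in (10) changes both criteria by $o_{\mathbb P}(1)$. Moreover,
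$$\|G-\kappa\tau n^\alpha/T\|^2=\int\big[(1-\kappa\tau n^\alpha/T_x)^2+2(1-V_x)^2\big]d\mu(x).$$
Both limits now follow from (7) and Lemma C.3. Expanding the squares gives $\mathcal G$.

(ii) By Jensen's inequality, $a_2\ge a_1^2\geq a_1\ge1$. For $-1<\alpha<0$ we have $\kappa_{ML}>1$, so $\mathcal G\ge(\kappa_{ML}-1)^2=\alpha^2/(1+\alpha)^2$.

For $\alpha\le-1$, let $U=\|1/T\|$, which is almost surely finite. By Jensen's inequality, $U\ge1/\int T\,d\mu=1/\mathbb E_1\sigma_*^2$. We have $\|G\|\le\sqrt3$, and $\mathbb E_1\hat\sigma^4\le3(\mathbb E_1\hat\sigma^2)^2$ for a nonnegative quadratic form. Hence
$$IRTR_{ML}\ge U\,\mathbb E_1\hat\sigma^2_{ML}-\sqrt3,\qquad IRTR_{CV}\le\sqrt3\,(1+U\,\mathbb E_1\hat\sigma^2_{CV}).$$
By (9), $U\,\mathbb E_1\hat\sigma^2_{ML}\to\infty$ and the ratio tends to $0$.

(iii) Here $g_1/g_2$ is proportional to $\lambda(\omega)^\gamma$, where $\lambda(\omega)^2=\sum_i\ell_i^2\omega_i^2$. The law of $\pi_\infty$ does not depend on $R_1$. By Lemma C.2, the moment generating function $\Phi(p)=\mathbb E\int\lambda^pd\pi_\infty$ is finite, hence smooth, on $(-d,\beta)$. Also $\Phi(0)=1$. By Jensen's inequality,
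$$1\le a_1\le a_2\le\Phi(\gamma)^2\Phi(-2\gamma)=1+O(\gamma^2).$$
Thus $\mathcal G=(\kappa_{ML}-1)(\kappa_{ML}-1+O(\alpha^2))=\alpha^2+O(|\alpha|^3)$.

(iv) Here $\alpha=3/4$ and $\beta=1$, so (H2) and (H3) hold. The quantity $\int|\hat u|^2/g_2$ is proportional to $\int(u')^2$. Its minimizer is the tent function on $[-A,B]$, where $-A$ and $B$ are the neighbors of $0$ in $\Xi$. The variables $A$ and $B$ are independent standard exponentials.

For this function, $\int(u')^2=1/A+1/B$ and $u''=\delta_{-A}/A+\delta_B/B-(1/A+1/B)\delta_0$. If $\sum_jb_j=0$, then
$$\int\Big|\sum_jb_je^{i\omega z_j}\Big|^2|\omega|^{-1-2\nu_1}d\omega=-C\sum_{j<k}b_jb_k|z_j-z_k|^{2\nu_1}.$$
Hence, up to a constant factor that does not affect $a_1$ or $a_2$,
$$T_\infty=A^{-\alpha}+B^{-\alpha}-(A+B)^{-\alpha}\le2\min(A,B)^{-\alpha},\qquad\tau=(1+\alpha)\Gamma(1-\alpha).$$
It follows that
$$\frac{a_2}{a_1}\ge a_1\ge(1+\alpha)2^{-1-\alpha}\Gamma(1-\alpha)\Gamma(1+\alpha)>1.7>\frac{14}{11}=\frac2{1+\kappa_{ML}}.$$
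Since $\kappa_{ML}<1$, we get $\mathcal G<0$. ∎

## Appendix F. Proof of Proposition 4.2

With $\lambda_j=4\nu/\ell_j^2$, the Matérn spectral densities satisfy
$$\frac{f_1}{f_2}=\sigma_0^2(1+\zeta),\qquad1+\zeta(\omega)=\Big(\frac{\lambda_2+|\omega|^2}{\lambda_1+|\omega|^2}\Big)^s\asymp1 .$$
We have $|\zeta(\omega)|\le C(1+|\omega|)^{-2}$ and $h^{-2}\zeta(\omega/h)\to s(\lambda_2-\lambda_1)|\omega|^{-2}$. Let $S_x=\int\zeta\,d\pi_x$ and $\Delta=\hat\sigma^2/\sigma_0^2-1$. Then $T_x=\sigma_0^2(1+S_x)\asymp1$, and (10) becomes
$$IRTR=\Big\|(G-1)+\frac{S-\Delta}{1+S}\Big\|,\qquad\text{with }\ \|G-1\|^2=2\int(1-V_x)^2d\mu(x).\tag{11}$$

**The term $G-1$.** The quantity $T_x(1-V_x)$ is the supremum of $\mathrm{cov}_1(e_x(Y),L)^2$ over linear combinations $L$ of the observations with $\mathrm{var}_1L=1$. For such $L$, we have $\mathrm{cov}_2(e_x(Y),L)=0$ and $\mathrm{var}_2L\le C$. Cauchy–Schwarz in the frequency domain gives
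$$1-V_x\le C\int\zeta^2d\pi_x.\tag{12}$$

**Variance of the ML estimator.** The $\epsilon_k$ are orthonormal under $R_2$. Write their covariance matrix under $R_1$ as $\sigma_0^2(\mathbf I+\mathbf K)$. Bessel's inequality gives $\sum_l\mathbf K_{kl}^2\le\int\zeta^2d\pi^{(k)}$, where $\pi^{(k)}$ is the LOO measure of $x_k$ in $D_k$. By Lemma B.2, the mean of this bound tends to $0$ as $k\to\infty$. With $\|\cdot\|_F$ the Frobenius norm, we get $\|\mathbf K\|_F^2=o_{\mathbb P}(n)$ and
$$n\,\mathrm{var}_1\Delta_{ML}=\frac2n\|\mathbf I+\mathbf K\|_F^2\to2.\tag{13}$$

**Variance of the CV estimator.** Write the covariance matrix of the $e_i(Y)$ under $R_1$ as $\sigma_0^2(\mathbf P+\mathbf K')$, where $\mathbf P_{ij}=\langle u_i,u_j\rangle_H$. Apply Lemma A.2 to $u_i$ and to the function with Fourier transform $\zeta\hat u_i$. This gives the two bounds in
$$n\,\mathrm{var}_1\Delta_{CV}=\frac2n\|\mathbf P+\mathbf K'\|_F^2,\qquad\|\mathbf P\|_F^2\le C\Lambda n,\qquad\|\mathbf K'\|_F^2\le C\Lambda\sum_i\int\zeta^2d\pi_i.\tag{14}$$

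**Case $d\ge5$.** By (4), (13) and (14), $\mathrm{var}_1\Delta=o_{\mathbb P}(h^4)$ for both estimators. By (12), Jensen's inequality and Lemma B.2 with exponent $-9/2$, we have $\mathbb E\|G-1\|^2=O(h^{9/2})$. The same lemma shows that $h^{-2}S_x$ is bounded in $L^{9/4}$.

Lemma C.2 gives $h^{-2}S_x\to S_\infty$. Thus $\mathbb ES_\infty^2<\infty$. Also $M=\mathbb ES_\infty\ne0$, because $S_\infty$ has a constant strict sign.

Since $\mathbb E_1\Delta_{CV}=n^{-1}\sum_iS_{x_i}$, Lemma C.3 gives $n^{2/d}\mathbb E_1\Delta_{CV}\to M$ in $L^1$. We integrate (8) over $Y$ and sum as in Appendix D, with exponent $-2/d$. This gives $n^{2/d}\mathbb E_1\Delta_{ML}\to Md/(d-2)$ in $L^1$. The limit of the ratio of mean square errors follows.

Let $\kappa=1$ for CV and $\kappa=d/(d-2)$ for ML. By (11),
$$h^{-2}IRTR=\Big\|\frac{h^{-2}S-\kappa M}{1+S}\Big\|+o_{\mathbb P}(1).$$
By Lemma C.3, the square of this norm converges to $\mathrm{var}(S_\infty)+(\kappa-1)^2M^2$. This proves (ii).

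**Case $d\le3$.** Since $-4<-d$, Lemma B.2 gives $\mathbb E\int\zeta^2d\pi_x=o(1/n)$. So $\|S\|$ and, by (12), $\|G-1\|$ are $o_{\mathbb P}(n^{-1/2})$. Also $\mathbb E|\mathbb E_1\Delta_{CV}|=o(n^{-1/2})$, and the same holds for ML by (8). Hence (11) yields
$$\sqrt n\,IRTR=(1+o_{\mathbb P}(1))\sqrt{n\,\mathrm{var}_1\Delta}+o_{\mathbb P}(1).$$
With (13), this proves the claim for ML. For CV, (14) gives $\|\mathbf K'\|_F^2=o_{\mathbb P}(n)$. Since $\mathbf P_{ii}=1$, it remains to show that $\sum_{i\ne j}\mathbf P_{ij}^2\ge cn$ with probability tending to $1$.

Call $i$ *paired* if the following two conditions hold.

- $Q(x_i,Kh)$ lies in $\mathcal X$ and is filled by $D_n\setminus\{x_i\}$ at scale $Kh$.
- $Q(x_i,h)$ contains exactly one other design point $x_j$, and $|x_i-x_j|\le\varepsilon h$.

Fix $K\ge2$ so large that filling at scale $Kh$ can be achieved by points outside $Q(x_i,h)$. The corresponding event for $\Xi$ then has positive probability, for every $\varepsilon\in(0,1)$. By the coupling of Appendix C and Lemma C.3, the proportion of paired indices converges to a positive constant.

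Let $i$ be paired. Inverting a $2\times2$ block of $\mathbf\Gamma_2^{-1}$ shows that the $R_2$ variance of $y_i$, given all observations except $y_i$ and $y_j$, is $c_i^2/(1-\mathbf P_{ij}^2)$. By the least norm property and (1),
$$\frac{c_i^2}{1-\mathbf P_{ij}^2}\ge\|\varphi((\cdot-x_i)/h)\|_H^{-2}\ge ch^{2\nu}.$$
On the other hand, $H^s$ embeds in the Hölder space of order $a=\min(\nu,1)/2$. So Lemma A.1 gives $c_i=u_i(x_i)-u_i(x_j)\le C_Kh^\nu\varepsilon^a$. For a small fixed $\varepsilon$, we obtain $\mathbf P_{ij}^2\ge1/2$ for every paired $i$. This proves (i). ∎
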